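# Optimal Worst-case Pool-based Active Learning under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuong, Lee and Ye (2014) proved that a greedy policy with $k$ queries obtains a $1-1/e$ fraction of the best worst-case value of a pointwise monotone submodular utility. When the limit of $k$ queries is replaced by a matroid or a knapsack constraint, the known factors drop to $1/2$ and $(1-1/e)/2$. We give a reduction from the worst-case adaptive problem to ordinary submodular maximization that applies to every downward-closed constraint and preserves the approximation factor. Its cost is governed by a parameter that we call the branching depth. For factors up to $2/3$, this depth is at most one for version space reduction and for its total generalization to any loss. For these objectives, two rounds of queries achieve $1-1/e$ under a knapsack and $1-1/e-\varepsilon$ under a matroid. The constant $1-1/e$ is optimal unless P = NP. For utilities of unrestricted depth, we show that the approximation threshold is exactly $1-(1+1/b)^{-b}$ under group quotas of size at least $b$, and exactly $1/2$ under general matroids.

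## 1 INTRODUCTION

A pool-based active learner chooses examples one after another and sees the label of each chosen example. In the worst-case formulation, it is judged by the utility that it collects under the least favorable labeling of the pool. The main theorem of Cuong et al. (2014, Theorem 3) concerns a learner that may choose any $k$ examples. If the utility is pointwise monotone submodular and depends only on the observed labels, a greedy policy is within a factor $1-1/e$ of the best adaptive policy. Their guarantees for the least confidence criterion and for active learning with general loss both follow from this theorem.

Labeling budgets often have more structure. Examples may differ in price, which gives a *knapsack constraint*. Each data source or annotator may have its own quota, which gives a *matroid constraint*. For a knapsack, Cuong and Xu (2016) showed that the better of two greedy policies has factor $(1-1/e)/2$. Since it is difficult to tell which of the two is better, they also gave a combined policy, which has this factor against the optimum for half the budget. Yuan and Tang (2023) extended the factor $(1-1/e)/2$ to worst-case submodular utilities, and Tang (2022) proved the factor $1/2$ for such utilities under a matroid. When there are no unknown labels, the threshold is $1-1/e$ under both constraints. In this paper, we ask when the same holds for the worst-case adaptive problem.

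Our first result is a *lookahead policy*. It makes at most $d$ single queries and then one batch of queries, which it chooses with a solver for ordinary submodular maximization. For every utility covered by the theorem of Cuong et al. (2014), and every downward-closed constraint, the policy inherits the factor of the solver once $d$ reaches the *branching depth* of the instance. For the two worst-case active learning objectives of that paper, $d=1$ suffices for every prior and every loss.

For other utilities the branching depth may be large, and lookahead is then expensive. Our second result is a *scheduled greedy policy*, which is efficient at any depth. On matroids of *width* $b$, which include all systems of group quotas of size at least $b$, it has factor
$$\rho_b \stackrel{\text{def}}{=} 1-(1+1/b)^{-b}.$$
These factors are $1/2,\ 5/9,\ 37/64,\dots$, and they increase to $1-1/e$.

Our third result is a matching lower bound. With polynomially many evaluations of the utility, no algorithm improves on $\rho_b$ by a constant. In particular, the theorem of Cuong et al. (2014) has no efficient extension to all matroids without a further hypothesis. The same bound shows that the exponential dependence of lookahead on the branching depth is necessary. Table 1 summarizes the guarantees.

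**Table 1: Worst-case Factors with Polynomially Many Evaluations**

| Utility | Constraint | Earlier factor | This paper |
|---|---|---|---|
| Bounded branching depth, including active learning with any loss | Knapsack | $(1-1/e)/2$ (Cuong and Xu, 2016) | $1-1/e$, optimal |
| Bounded branching depth, including active learning with any loss | Matroid | $1/2$ (Tang, 2022) | $1-1/e-\varepsilon$, optimal up to $\varepsilon$ |
| Any branching depth | Matroid of width $b$ | $1/2$ (Tang, 2022) | $\rho_b$, optimal for every $b$ |

## 2 PRELIMINARIES

The pool $\mathcal X$ has $n$ items, and the label set $\mathcal Y$ has $q$ elements. We view a labeling $h\in\mathcal Y^{\mathcal X}$, or a partial labeling $\mathcal D$, as a set of item-label pairs. We write $h|_S$ for the restriction of $h$ to $S$. For $x\notin\mathrm{dom}(\mathcal D)$, we abbreviate $\mathcal D\cup\{(x,y)\}$ to $\mathcal D+(x,y)$.

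A utility $f(S,h)$ has the *minimal dependency* property if it is determined by $h|_S$. It is then a function $f(\mathcal D)$ of a partial labeling. We call such a utility *admissible* if $f(\emptyset)=0$ and $S\mapsto f(h|_S)$ is monotone and submodular for every $h\in\mathcal Y^{\mathcal X}$. These are exactly the hypotheses of Cuong et al. (2014, Theorem 3). The worst-case gain of an unselected item is
$$\delta(x|\mathcal D)\stackrel{\text{def}}{=}\min_{y\in\mathcal Y} f(\mathcal D+(x,y))-f(\mathcal D).$$
For admissible $f$, it is nonnegative and does not increase as $\mathcal D$ grows, because this is true of the gain for each fixed $y$.

A *constraint* is a nonempty family $\mathcal I\subseteq 2^{\mathcal X}$ closed under taking subsets. A knapsack constraint bounds the sum of nonnegative integer item costs. A matroid is a constraint with the *augmentation property*: if $A,B\in\mathcal I$ and $|A|<|B|$, then $A\cup\{x\}\in\mathcal I$ for some $x\in B\setminus A$. The members of a matroid are called independent sets.

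A policy is a tree in which each internal node selects a new item and has one child for each label. We identify a node with the partial labeling observed on the way to it. A policy is *feasible* if the domain of each node is in $\mathcal I$. Its value $f_{\text{worst}}(\pi)$ is the minimum of $f$ over its leaves, that is, over all true labelings in $\mathcal Y^{\mathcal X}$. Throughout, $\pi^*$ is an optimal feasible policy and $\mathrm{OPT}=f_{\text{worst}}(\pi^*)$. A *round* is a set of items that are all selected before any of their labels is seen.

An algorithm may *evaluate* $f$ at any partial labeling, whether observed or not. Evaluations do not use the labeling budget, and we measure computation by their number in a run. For each $f$, a deterministic algorithm defines a policy. A randomized algorithm defines one policy for each value of its random bits.

## 3 POINTWISE SUBMODULARITY UNDER GENERAL CONSTRAINTS

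We first record the earlier results that we use or extend. We then give the two policies and the lower bound.

### 3.1 NEAR-OPTIMALITY OF KNOWN ALGORITHMS

Let $0<\alpha\le1$. An *$\alpha$-solver* for $\mathcal I$ is a deterministic algorithm whose input is a set $T\in\mathcal I$, a set $Z\subseteq\mathcal X\setminus T$, and a monotone submodular function $g$ on $Z$ with $g(\emptyset)=0$. Among the sets $S\subseteq Z$ with $T\cup S\in\mathcal I$, it returns one whose value is at least $\alpha$ times the maximum. If $\mathcal I$ is a knapsack or a matroid, these sets form a constraint of the same kind, so the following results apply.

**Theorem 1** (Sviridenko 2004; Buchbinder and Feldman 2024)**.** *Knapsack constraints have a $(1-1/e)$-solver that uses polynomially many evaluations. For each fixed $\varepsilon>0$, matroids have a $(1-1/e-\varepsilon)$-solver that uses polynomially many evaluations and independence tests.*

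The adaptive result that we extend is the following.

**Theorem 2** (Cuong et al. 2014)**.** *Let $f$ be admissible and $\mathcal I=\{S:|S|\le k\}$. The policy $\pi$ that selects an item of maximum $\delta(x|\mathcal D)$ at each of $k$ steps satisfies $f_{\text{worst}}(\pi)\ge(1-1/e)\,\mathrm{OPT}$.*

### 3.2 NEAR-OPTIMALITY OF LOOKAHEAD

Fix $\alpha$, and call a partial labeling *low* if its utility is less than $\alpha\,\mathrm{OPT}$. An item $x$ *branches at* $\mathcal D$ if $\mathcal D+(x,y)$ is low for at least two labels $y$. A *chain of length $j$* is a sequence
$$\mathcal D_0=\emptyset,\qquad \mathcal D_i=\mathcal D_{i-1}+(x_i,y_i)\quad(1\le i\le j)$$
such that $\mathrm{dom}(\mathcal D_j)\in\mathcal I$ and, for each $i\ge1$, the item $x_i$ branches at $\mathcal D_{i-1}$ and $\mathcal D_i$ is low. The *branching depth* $d_\alpha$ is the largest length of a chain. It is at most the size of the largest feasible set.

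We now define the policy. For $x\notin\mathrm{dom}(\mathcal D)$, fix a label $\mu_{\mathcal D}(x)$ that minimizes $f(\mathcal D+(x,y))$, and put
$$\sigma_{\mathcal D}(x)\stackrel{\text{def}}{=}\min_{y\ne\mu_{\mathcal D}(x)}f(\mathcal D+(x,y)).$$
A minimum over the empty set is $+\infty$. A batch $S$ of unselected items receives the score
$$\mathrm{score}(\mathcal D,S)\stackrel{\text{def}}{=}\min\Big\{f(\mathcal D\cup\mu_{\mathcal D}|_S),\ \min_{x\in S}\sigma_{\mathcal D}(x)\Big\}.\tag{1}$$
Since $\mathcal D\cup\mu_{\mathcal D}$ is a full labeling, the function $g_{\mathcal D}(S)=f(\mathcal D\cup\mu_{\mathcal D}|_S)-f(\mathcal D)$ is monotone submodular. The *candidate batches* at $\mathcal D$ are:

- the empty set;
- each singleton $\{x\}$ of an unselected item with $\mathrm{dom}(\mathcal D)\cup\{x\}\in\mathcal I$;
- for each value $\lambda$ taken by $\sigma_{\mathcal D}$, the output of the solver on $T=\mathrm{dom}(\mathcal D)$, $Z=\{x\notin T:\sigma_{\mathcal D}(x)\ge\lambda\}$ and $g_{\mathcal D}$.

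Let $v_0(\mathcal D)$ be the largest score of a candidate. For $j\ge1$, define
$$v_j(\mathcal D)\stackrel{\text{def}}{=}\max\Big\{v_0(\mathcal D),\ \max_x\min_y v_{j-1}(\mathcal D+(x,y))\Big\},\tag{2}$$
where $x$ ranges over the unselected items that can be added feasibly.

The *lookahead policy of depth $d$* starts with $\mathcal D=\emptyset$ and $j=d$. If $v_j(\mathcal D)=v_0(\mathcal D)$, it selects a candidate batch of largest score and stops. Otherwise it selects a maximizing item in Equation (2), observes its label, and continues with $j-1$. It does not need to know $\mathrm{OPT}$.

**Theorem 3.** *Let $f$ be admissible, and let $\mathcal I$ be any constraint with an $\alpha$-solver. If $d\ge d_\alpha$, the lookahead policy $\pi$ of depth $d$ is feasible, uses at most $d+1$ rounds, and satisfies*
$$f_{\text{worst}}(\pi)\ge\alpha\,\mathrm{OPT}.$$
*It can be computed with $O((d+1)(nq)^{d+1})$ evaluations and solver calls.*

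The proof walks down the tree of $\pi^*$ without selecting anything. An item that does not branch has at most one label that threatens the target, so we assume this label and postpone the item. Only branching items are selected immediately. When the walk reaches a leaf, the postponed items form a feasible batch against which the solver can compete. Appendix A gives the details.

Following the least informative answers is an established idea in query learning and decision tree construction (Hegedüs, 1995; Cicalese et al., 2014), and our chains resemble the sequences that define the eluder dimension (Russo and Van Roy, 2013). The additional step here is to move the branching items ahead of all others while staying inside one path of $\pi^*$. This preserves both the constraint and the factor.

### 3.3 NEAR-OPTIMALITY OF SCHEDULED GREEDY SELECTION

Let $\mathcal M_1,\dots,\mathcal M_r$ be matroids on $\mathcal X$, and let $b_1,\dots,b_r\ge b\ge1$ be integers. Let $\mathcal I$ consist of the sets that can be written as a union of $b_1$ independent sets of $\mathcal M_1$, $b_2$ independent sets of $\mathcal M_2$, and so on. This family is a matroid, and we say that it is given with *width* $b$. Every matroid has width $1$. The constraint "at most $b_i$ items from group $i$" arises when $\mathcal M_i$ permits one item of group $i$ and nothing else.

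The *scheduled greedy policy* has one *session* $(i,j)$ for each $1\le i\le r$ and $0\le j<b_i$. It runs the sessions in nondecreasing order of $j/b_i$. Session $(i,j)$ starts with $B=\emptyset$. Among the unselected items $x$ with $B\cup\{x\}\in\mathcal M_i$, it selects one of maximum $\delta(x|\mathcal D)$, observes its label, and adds it to $B$. Here $\mathcal D$ contains the observations from all sessions so far. The session repeats this step until no such item remains.

**Theorem 4.** *Let $f$ be admissible, and let $\mathcal I$ be given with width $b$. The scheduled greedy policy $\pi$ is feasible, uses $O(n^2q)$ evaluations, and satisfies $f_{\text{worst}}(\pi)\ge\rho_b\,\mathrm{OPT}$.*

At each point of the schedule, the gains of the most recent sessions bound the utility that is still missing. We average these bounds with exponential weights, chosen so that no gain is counted more than once. The proof is in Appendix B.

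For $b=1$, this recovers the matroid guarantee of Tang (2022). For a single group, the policy is that of Theorem 2, whose bound is slightly better than $\rho_k$. In the non-adaptive problem, Sun et al. (2020) used repeated greedy passes over groups with large quotas to approach $1-1/e$.

### 3.4 OPTIMALITY OF THE GUARANTEES

The next theorem shows that the gap between $\rho_b$ and $1-1/e$ cannot be closed when there are many groups.

**Theorem 5.** *Let $b,t\ge1$ and $M\ge2$ be integers. Let the pool consist of $M^2t$ disjoint groups of $bM^3$ items, with quota $b$ for each group, and put $k=bM^2t$. Consider an algorithm that, on every admissible utility, respects the quotas and makes at most $q^{bt/2}$ evaluations per run.*

*(a) If the algorithm is deterministic and $q\ge36M^{10}$, there is an admissible $f$ with $\mathrm{OPT}=k$ on which its policy satisfies*
$$f_{\text{worst}}(\pi)\le\Big(\rho_b+\frac{b+3}{M}\Big)k.$$

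*(b) If the algorithm is randomized and $q$ is sufficiently large in terms of $b$, $t$ and $M$, there is an admissible $f$ with $\mathrm{OPT}=k$ on which*
$$\mathbb E[f_{\text{worst}}(\pi)]\le\Big(\rho_b+\frac{b+6}{M}\Big)k.$$

In the hard instances, the items selected by the algorithm make the least used groups nearly worthless. This happens only under a secret labeling of those groups, so evaluations do not reveal the danger in time. Appendix C contains the proof. The choice of the least used groups, and the constant $\rho_b$, come from online $b$-matching (Kalyanasundaram and Pruhs, 2000; see Albers and Schubert, 2021, for unequal capacities). Hiding a random set in a truncated rank function is a technique of Goemans et al. (2009) and Svitkina and Fleischer (2011).

Fix $b$ and $\varepsilon>0$, and take $M>(b+6)/\varepsilon$. By part (a), a deterministic factor $\rho_b+\varepsilon$ requires $2^{\Omega(n)}$ evaluations, even for a constant number of labels. By part (b), randomized algorithms with at most $(nq)^C$ evaluations also fail: take $bt\ge4C$, and then $q\ge n$ sufficiently large. Thus Theorem 4 is optimal for every $b$, and the threshold for general matroids is $1/2$.

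Next fix $\alpha>1/2$, take $b=1$, and choose $M$ with $1/2+4/M<\alpha$. All instances with this constraint have $d_\alpha\le k$. For $q\ge\max\{n,36M^{10}\}$, part (a) shows that a deterministic factor $\alpha$ requires more than $(nq)^{k/(4M^2)}$ evaluations. Hence the exponent in Theorem 3 must grow linearly with the depth.

## 4 ACTIVE LEARNING WITH GENERAL LOSS

Let $p_0$ be a prior on labelings, and let $L$ be a nonnegative loss between labelings. Cuong et al. (2014, Theorems 5 and 8) applied Theorem 2 to two utilities of the form $f(\mathcal D)=R(\emptyset)-R(\mathcal D)$. The *version space reduction* and the *total generalized version space reduction* correspond, respectively, to
$$R(\mathcal D)=\sum_{h\supseteq\mathcal D}p_0[h]\qquad\text{and}\qquad R(\mathcal D)=\sum_{h,h'\supseteq\mathcal D}p_0[h]\,L(h,h')\,p_0[h'].\tag{3}$$
For a fixed true labeling, each utility is a weighted coverage function, in which an item covers the labelings or pairs that its label eliminates. Both are therefore admissible.

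### 4.1 A TWO-ROUND POLICY

Each term of $R(\mathcal D)$ survives under at most one label of a new item $x$. Hence both functions in Equation (3) satisfy
$$R(\mathcal D)\ge0\qquad\text{and}\qquad\sum_{y}R(\mathcal D+(x,y))\le R(\mathcal D).\tag{4}$$

**Proposition 1.** *Let $f=R(\emptyset)-R$ be admissible, where $R$ satisfies Equation (4). For every constraint and every $0<\alpha<1$, we have $d_\alpha<\alpha/(1-\alpha)$. In particular, $d_\alpha\le1$ when $\alpha\le2/3$.*

The proof is in Appendix D. Since $1-1/e<2/3$, Theorems 1 and 3 with $d=1$ give the following result.

**Theorem 6.** *Let $f$ be either utility defined by Equation (3), for any prior, loss and label set. A deterministic policy with at most two rounds, computed with polynomially many evaluations, achieves*

- *$f_{\text{worst}}(\pi)\ge(1-1/e)\,\mathrm{OPT}$ under any knapsack constraint;*
- *$f_{\text{worst}}(\pi)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$ under any matroid constraint, for each fixed $\varepsilon>0$.*

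In both cases, $\mathrm{OPT}$ is the value of the best fully adaptive policy under the same constraint.

### 4.2 OPTIMALITY OF THE TWO-ROUND POLICY

Neither the constant nor the number of rounds in Theorem 6 can be improved. Both parts of the next proposition are proved in Appendix D.

**Proposition 2.** *(a) Unless P = NP, no deterministic polynomial-time algorithm achieves a constant factor above $1-1/e$ for either utility. This holds even for binary labels, an explicitly listed prior and a cardinality constraint.*

*(b) There is an instance of version space reduction, with a constraint that is both a matroid and a knapsack, on which every one-round policy has value at most $\frac35\mathrm{OPT}$.*

## 5 CONCLUSION

We extended the worst-case guarantee of Cuong et al. (2014) beyond cardinality constraints. At bounded branching depth, which covers active learning with any loss, the adaptive problem has the same approximation factor as ordinary submodular maximization. At unrestricted depth, the optimal factor for matroids of width $b$ is $\rho_b$.

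As in the original theorem, our policies assume exact evaluations of the utility. Theorem 5 leaves two cases open. One is a very small label set, such as binary labels. The other is the weaker objective for randomized policies in which the expectation is taken before the minimum over labelings.

## A APPENDIX: PROOF OF THEOREM 3

Feasibility and the bound on rounds follow from the definition of the policy. The recursion for $v_d(\emptyset)$ visits at most $(d+1)(nq)^d$ states. Each state needs $O(nq)$ evaluations and at most $n$ solver calls. It remains to bound the utility. Put $\tau=\alpha\,\mathrm{OPT}$.

**Claim 1.** *Started at $\mathcal D$ with parameter $j$, the policy ends with utility at least $v_j(\mathcal D)$ under every labeling that extends $\mathcal D$.*

*Proof.* Suppose that it selects a batch $S$ at $\mathcal D$. If each $x\in S$ receives the label $\mu_{\mathcal D}(x)$, the final utility is the first term in Equation (1). If some $x\in S$ receives another label, the final utility is at least $\sigma_{\mathcal D}(x)$ by monotonicity. So the score is a lower bound on the final utility. The claim follows from Equation (2) by induction on $j$. □

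Call a node $\mathcal P$ of $\pi^*$ a *witness* for $\mathcal D$ if $\mathcal D\subseteq\mathcal P$ and
$$f(\mathcal D+(x,y'))\ge\tau\quad\text{for all }(x,y)\in\mathcal P\setminus\mathcal D\text{ and all }y'\ne y.\tag{5}$$

**Claim 2.** *If $\mathcal D$ ends a chain of length $j$ and has a witness, then $v_{d-j}(\mathcal D)\ge\tau$.*

*Proof.* Every chain has length at most $d_\alpha\le d$, so we may use downward induction on $j$. Let $\mathcal P$ be a witness of maximum size.

*Case 1: $\mathcal P$ is an internal node.* Let $x$ be the item that $\pi^*$ selects at $\mathcal P$. If $x$ did not branch at $\mathcal D$, every label other than $\mu_{\mathcal D}(x)$ would give utility at least $\tau$. Then $\mathcal P+(x,\mu_{\mathcal D}(x))$ would be a larger witness. So $x$ branches at $\mathcal D$.

The set $\mathrm{dom}(\mathcal D)\cup\{x\}$ is feasible, since it is contained in $\mathrm{dom}(\mathcal P)\cup\{x\}$. The chain can therefore be extended, which implies $j<d$.

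Fix a label $y$, and let $\mathcal D'=\mathcal D+(x,y)$. If $\mathcal D'$ is not low, the empty batch shows that $v_{d-j-1}(\mathcal D')\ge\tau$. If $\mathcal D'$ is low, it ends a chain of length $j+1$. The node $\mathcal P'=\mathcal P+(x,y)$ is a witness for it, because $\mathcal P'\setminus\mathcal D'=\mathcal P\setminus\mathcal D$ and monotonicity preserves Equation (5). By induction, we again have $v_{d-j-1}(\mathcal D')\ge\tau$. As $y$ was arbitrary, Equation (2) gives $v_{d-j}(\mathcal D)\ge\tau$.

*Case 2: $\mathcal P$ is a leaf.* Then $f(\mathcal P)\ge\mathrm{OPT}$. Let $O=\mathrm{dom}(\mathcal P\setminus\mathcal D)$, so that $\mathrm{dom}(\mathcal D)\cup O\in\mathcal I$. It suffices to find a candidate of score at least $\tau$.

If $O=\emptyset$, the empty batch is such a candidate. If some $(x,y)\in\mathcal P\setminus\mathcal D$ has $y\ne\mu_{\mathcal D}(x)$, then Equation (5) applies to the minimizing label $\mu_{\mathcal D}(x)$. Every label of $x$ then gives utility at least $\tau$, and $\{x\}$ is such a candidate.

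Otherwise, $O\ne\emptyset$ and $\mathcal P=\mathcal D\cup\mu_{\mathcal D}|_O$. By Equation (5), the number $\lambda=\min_{x\in O}\sigma_{\mathcal D}(x)$ is at least $\tau$. The set $O$ is feasible in the solver call for this $\lambda$. The output $S$ of that call satisfies
$$f(\mathcal D\cup\mu_{\mathcal D}|_S)\ge f(\mathcal D)+\alpha\big(f(\mathcal P)-f(\mathcal D)\big)\ge\alpha f(\mathcal P)\ge\tau.$$
Also $\sigma_{\mathcal D}(x)\ge\lambda\ge\tau$ for every $x\in S$. So $S$ has score at least $\tau$. □

The empty labeling ends the chain of length $0$, and the root of $\pi^*$ is a witness for it. Claims 1 and 2 give $f_{\text{worst}}(\pi)\ge v_d(\emptyset)\ge\tau$. □

## B APPENDIX: PROOF OF THEOREM 4

Each session selects an independent set of its matroid, so the policy is feasible. There are at most $n$ selections, and each needs $O(nq)$ evaluations. The next two claims are versions of the adversary argument of Cuong et al. (2014) and the greedy argument of Fisher et al. (1978).

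**Claim 3.** *For every $\mathcal D$, there is a set $O\in\mathcal I$ disjoint from $\mathrm{dom}(\mathcal D)$ such that $\mathrm{OPT}\le f(\mathcal D)+\sum_{o\in O}\delta(o|\mathcal D)$.*

*Proof.* Let $S$ be the set selected by $\pi^*$ under the labeling $h=\mathcal D\cup\mu_{\mathcal D}$, and let $O=S\setminus\mathrm{dom}(\mathcal D)$. Monotonicity and submodularity for this $h$ give
$$\mathrm{OPT}\le f(h|_S)\le f(\mathcal D\cup h|_O)\le f(\mathcal D)+\sum_{o\in O}\delta(o|\mathcal D).\qquad\square$$

**Claim 4.** *Suppose that a session for $\mathcal M_i$ increases the utility by $u$, and that $\mathcal D$ contains all observations up to the end of that session. Then $\sum_{o\in O}\delta(o|\mathcal D)\le u$ for every $O\in\mathcal M_i$ disjoint from $\mathrm{dom}(\mathcal D)$.*

*Proof.* Let the session select $x_1,\dots,x_p$ in this order. We have $|O|\le p$, since otherwise augmentation would allow the session to continue. List $O$ as $o_1,o_2,\dots$ in nonincreasing order of $\delta(\cdot|\mathcal D)$.

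Fix $l\le|O|$, and let $\mathcal D'\subseteq\mathcal D$ be the observations made before $x_l$ was selected. By augmentation, some $o\in\{o_1,\dots,o_l\}$ can be added to $\{x_1,\dots,x_{l-1}\}$ in $\mathcal M_i$. The realized gain of $x_l$ is therefore at least
$$\delta(x_l|\mathcal D')\ge\delta(o|\mathcal D')\ge\delta(o|\mathcal D)\ge\delta(o_l|\mathcal D).$$
Summing over $l$ proves the claim, since the remaining gains are nonnegative. □

Fix a true labeling, and let $u_{i,j}\ge0$ be the gain of session $(i,j)$. For $z\in[0,1)$, apply Claim 3 to the observations from all sessions with $j/b_i\le z$. Partition the resulting set $O$ into independent sets, with $b_i$ of them in $\mathcal M_i$. Session $(i,\lfloor zb_i\rfloor)$ is among the completed sessions, so Claim 4 gives
$$\mathrm{OPT}\le\sum_{(i,j):\,j/b_i\le z}u_{i,j}+\sum_i b_i\,u_{i,\lfloor zb_i\rfloor}.\tag{6}$$

Let $\gamma=b\ln(1+1/b)$. Multiply Equation (6) by $\gamma e^{\gamma(z-1)}$ and integrate over $[0,1)$. The left side becomes $(1-e^{-\gamma})\mathrm{OPT}=\rho_b\,\mathrm{OPT}$. With $w=e^{\gamma(j/b_i-1)}$, the coefficient of $u_{i,j}$ on the right side is
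$$1-w+w\,b_i\,(e^{\gamma/b_i}-1).$$
The function $a\mapsto a(e^{\gamma/a}-1)$ is decreasing for $a>0$, as its series expansion shows, and it equals $1$ at $a=b$. Each coefficient is thus at most $1$. Hence the final utility $\sum_{i,j}u_{i,j}$ is at least $\rho_b\,\mathrm{OPT}$. □

## C APPENDIX: PROOF OF THEOREM 5

Put
$$m=Mt,\qquad s=bt,\qquad c=bm+s,\qquad\beta=\rho_b+\frac{b+3}{M}.$$
There are $Mm$ groups, and we have $k=bmM$ and $Ms=bm$. We stop the algorithm if the answers to its evaluations ever become inconsistent with every admissible utility. It then respects the quotas and the evaluation bound on any sequence of answers.

If $B_1,B_2,\dots$ are disjoint subsets of $\mathcal X\times\mathcal Y$, the function
$$|\mathcal D|-\sum_j\big(|\mathcal D\cap B_j|-c\big)^+=\Big|\mathcal D\setminus\bigcup_jB_j\Big|+\sum_j\min\{|\mathcal D\cap B_j|,c\}\tag{7}$$
is admissible. It is at most $k$ on every feasible selection.

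A *pattern* is a tuple $A=(A_1,\dots,A_M)$ of disjoint, possibly empty, subsets of $\mathcal X$. For a labeling $h$, let $f_{A,h}$ be the function in Equation (7) with $B_j=h|_{A_j}$.

Let $O$ consist of a uniformly random $b$-element subset of each group. Call $O$ *safe* for $A$ if $|O\cap A_j|\le c$ for all $j$. Selecting a safe set gives $f_{A,h}$ the value $k$ under every true labeling. Call $A$ *regular* if $O$ is safe for it with probability at least $1-1/M$. A regular pattern has a safe set, so $f_{A,h}$ has $\mathrm{OPT}=k$.

Fix a deterministic algorithm. The *run of $(A,h)$* is its run with utility $f_{A,h}$ and true labeling $h$. We say that $(A,h)$ *succeeds* if $A$ is regular and this run ends with utility at most $\beta k$.

We construct a successful pair by simulation. Draw $h$ uniformly from $\mathcal Y^{\mathcal X}$. Initially all $A_j$ are empty and all groups are *open*. The *load* of a group is the number of its items selected so far. We answer selections by $h$, and evaluations by $f_{A,h}$ for the current pattern $A$.

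The simulation proceeds in phases. Phase $j$ ends as soon as $bm$ items have been selected from open groups during that phase. Let $C_j$ be the set of these items. At that moment we close the $m$ open groups of smallest load, breaking ties in a fixed order. Let $U_j$ be the set of their unselected items, and set $A_j=C_j\cup U_j$.

The number of open groups is always a multiple of $m$, so this step is well defined. The sets $A_j$ are disjoint. Let $J\le M$ be the number of phases completed when the algorithm stops.

**Claim 5.** *We have $J\le\rho_bM+b+1$.*

*Proof.* For $0\le j\le J$, let $a_j=(M-j)m$ be the number of open groups after phase $j$, where $j=0$ denotes the start. For $0\le i\le b$, let $Z_i(j)$ be the sum of $i-\text{load}$ over these groups at that time. Then $Z_i(j)=Z_{i-1}(j)+a_j$ for $i\ge1$.

Suppose that $j<J$ and $Z_i(j)\ge2bm$. Just before groups are closed in phase $j+1$, the sum equals $Z_i(j)-bm\ge bm$. Each term is an integer of value at most $b$, so at least $m$ terms are positive. The closed groups have the $m$ largest terms. Therefore
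$$Z_i(j+1)\le Z_i(j)-(b+1)m.\tag{8}$$

Let $j_i$ be the least $j$ such that $Z_i(j)<2bm$ or $j=J$. Then $0=j_0\le j_1\le\dots\le j_b$. If $j_{i-1}<j_i$, then
$$Z_i(j_{i-1})<2bm+a_{j_{i-1}}\qquad\text{and}\qquad Z_i(j_i-1)\ge2bm.$$
Equation (8) now gives $(j_i-1-j_{i-1})(b+1)m<a_{j_{i-1}}$, and hence
$$a_{j_i}\ge\frac{b}{b+1}\,a_{j_{i-1}}-m.$$
This also holds if $j_{i-1}=j_i$. Iterating yields $a_{j_b}\ge(1-\rho_b)Mm-bm$, that is, $j_b\le\rho_bM+b$.

Finally, $Z_b(j)$ is the total unused quota of the open groups. Once it is below $2bm$, at most one more phase can be completed. So $J\le j_b+1$. □

**Claim 6.** *With probability at least $1/2$ over $h$, there is a pattern $A$ such that $(A,h)$ succeeds.*

*Proof.* Let $A$ be the final pattern of the simulation.

We first check regularity, with $A$ fixed and $O$ random. The set $U_j$ lies in $m$ groups, so $|O\cap U_j|\le bm$. Also $\mathbb E|O\cap C_j|=bm/M^3=s/M^2$. By Markov's inequality, $|O\cap A_j|>c$ has probability at most $1/M^2$. A union bound shows that $A$ is regular.

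Next we bound the utility. Every selected item lies in some $A_j$, except for fewer than $bm$ items from the unfinished phase. All selected items are labeled by $h$. By Claim 5, their value under $f_{A,h}$ is at most
$$Jc+bm\le(J+2)\,bm\le\beta k.$$

It remains to show that, with probability at least $1/2$, the simulation is the run of $(A,h)$. Call a completed phase $j$ *bad* if some partial labeling evaluated before its end agrees with $h$ on at least $s$ items of $U_j$.

Up to the end of phase $j$, the simulation has used $h$ only on selected items and on $A_1,\dots,A_{j-1}$. None of these items is in $U_j$. Conditioned on this history, $h|_{U_j}$ is therefore uniform. Since $|U_j|\le mbM^3=M^4s$, the probability that some phase is bad is at most
$$M\,q^{s/2}\binom{M^4s}{s}q^{-s}\le M\Big(\frac{eM^4}{\sqrt q}\Big)^s\le\frac e6<\frac12.$$

Suppose that no phase is bad. Every $\mathcal D$ evaluated before the end of phase $j$ then has $|\mathcal D\cap h|_{A_j}|\le bm+s=c$, so adding $A_j$ to the pattern changes no earlier answer. All answers thus agree with the final $f_{A,h}$, and the simulation is the run of $(A,h)$. □

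Any successful pair proves part (a).

For part (b), we construct a distribution over utilities that does not depend on the algorithm. There are $K=(M+1)^n$ patterns. Draw $T=2KM$ independent uniform pairs $(A^r,h^r)$, and draw $O$ independently of them. *Keep* pair $r$ if $O$ is safe for $A^r$.

A *collision* occurs if $h^r(x)=h^{r'}(x)$ for some item $x$ and some $r\ne r'$. In that event, let $f(\mathcal D)=|\mathcal D|$. Otherwise, let $f$ be given by Equation (7) with all the sets $h^r|_{A^r_j}$ from kept pairs. These sets are disjoint. In both cases $f$ is admissible, and selecting $O$ shows that $\mathrm{OPT}=k$.

Fix the random bits of the algorithm, and consider three events.

1. *No pair succeeds.* By Claim 6, each pair succeeds independently with probability at least $1/(2K)$. This event has probability at most $e^{-M}\le1/M$.

2. *Some pair succeeds, but the first such pair is not kept.* Its pattern is regular and is determined independently of $O$. This event has probability at most $1/M$.

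3. *There is a collision, or for some $r\ne r'$ the run of $(A^r,h^r)$ evaluates a partial labeling that agrees with $h^{r'}$ on at least $s$ items.* That run is independent of $h^{r'}$. This event has probability at most $T^2(n/q+2^nq^{-s/2})$, which is at most $1/M$ for sufficiently large $q$.

Suppose that none of these events occurs, and let $r$ index the first successful pair. The other pairs subtract nothing in Equation (7) at any point evaluated in the run of $(A^r,h^r)$. Hence the run with utility $f$ and true labeling $h^r$ is identical to that run. Since $f\le f_{A^r,h^r}$ everywhere, we get $f_{\text{worst}}(\pi)\le\beta k$.

Thus, for every value of the random bits, the mean of $f_{\text{worst}}(\pi)$ over $f$ is at most $(\beta+3/M)k$. Averaging over the bits and exchanging the two expectations gives one utility $f$ that satisfies part (b). □

## D APPENDIX: PROOFS OF PROPOSITIONS 1 AND 2

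*Proof of Proposition 1.* Put $W=R(\emptyset)$, and consider a chain of length $j\ge1$. A low labeling exists, so $0<\mathrm{OPT}\le W$. Every low $\mathcal D$ has $R(\mathcal D)>(1-\alpha)W$.

For each $i$, choose $y_i'\ne y_i$ such that $\mathcal D_i'=\mathcal D_{i-1}+(x_i,y_i')$ is low. Equation (4) gives $R(\mathcal D_{i-1})\ge R(\mathcal D_i)+R(\mathcal D_i')$. Summing over $i$,
$$W\ge R(\mathcal D_j)+\sum_{i=1}^jR(\mathcal D_i')>(j+1)(1-\alpha)W.$$
Hence $j<\alpha/(1-\alpha)$. This inequality also holds for $j=0$. □

*Proof of Proposition 2.* (a) Unless P = NP, maximum coverage by $k$ sets cannot be approximated in polynomial time within $1-1/e+\varepsilon$ for any fixed $\varepsilon>0$ (Feige, 1998). Given an instance, let $\mathcal X$ be its family of sets and let $U$ be their union. Give prior mass $1/2$ to the all-zero labeling $h_0$. For each $u\in U$, add mass $1/(2|U|)$ to the labeling $h_u(x)=\mathbf 1(u\in x)$. For the generalized utility, let $L(h,h')=1$ if exactly one of $h,h'$ is $h_0$, and let $L(h,h')=0$ otherwise.

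Both utilities are at least $1/2$ once a label $1$ has been observed. On the all-zero path, both equal the number of covered elements divided by $2|U|$, which is at most $1/2$. The worst-case value of a policy is therefore proportional to the coverage of its all-zero path. Running the algorithm with all labels zero approximates maximum coverage with the same factor.

(b) Take items $x_0,x_1,x_2$, and forbid selecting both $x_1$ and $x_2$. This is a matroid, and it is also the knapsack with costs $1,2,2$ and budget $3$. Let the prior be uniform on the six labelings
$$h_{i,j}(x_0)=i,\qquad h_{i,j}(x_i)=j,\qquad h_{i,j}(x_{3-i})=1\qquad(i\in\{1,2\},\ j\in\{1,2,3\}).$$
The policy that selects $x_0$, and then $x_i$ upon seeing $i\in\{1,2\}$, leaves at most one of them. So $\mathrm{OPT}\ge5/6$. A fixed feasible set omits some $x_i$ with $i\in\{1,2\}$, and so it cannot distinguish $h_{i,1},h_{i,2},h_{i,3}$. Its worst-case value is at most $1/2\le\frac35\mathrm{OPT}$. □
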